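# Lean Sign Matrices with Optimal $\ell_2\to\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a fixed $k\times d$ matrix $A$ as a random projector is governed by the operator norms of $A^T$ from $\ell_2$ to $\ell_{2q}$. For a random matrix with unit columns this norm stays bounded up to $d=\Theta(k^q)$, and no matrix does better. Explicit matrices with this behavior are classical for integer $q$. We construct them for every real $q>1$. Our matrices have entries $\pm k^{-1/2}$ and orthogonal rows, are computed deterministically in polynomial time, and are applied in $O(d)$ operations. They give sample spaces of optimal size for Khintchine's inequality with any real exponent $p>2$. They also give explicit, linear time, almost isometric embeddings of $\ell_2^k$ into $\ell_p^N$ with the optimal $N=O(k^{p/2})$.

## Introduction

A fast way to obtain a Johnson–Lindenstrauss map [1] is to multiply the input by a random $\pm1$ diagonal matrix $D_s$ and then by a fixed $k\times d$ matrix $A$ with unit columns. Liberty, Ailon and Singer [2, Lemmas 1.1 and 1.4] showed that for a unit vector $x$ and dual indices $q,q'$,

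$$\Pr\big[\,|\,\|AD_sx\|_2-1|>\varepsilon\big]\le 16\exp\Big(-\frac{\varepsilon^2}{32\,\|x\|_{2q'}^2\,\|A^T\|_{2\to2q}^2}\Big).\tag{1}$$

One therefore wants $A$ to be explicit, fast, and of small norm. Testing $A^T$ on a column of $A$ and on a top singular vector gives

$$\|A^T\|_{2\to 2q}\ \ge\ \max\{1,\ d^{1/(2q)}k^{-1/2}\}.\tag{2}$$

The critical shape is $d=\Theta(k^q)$, where the two terms meet.

Random sign matrices attain (2) up to a constant [3]. This is closely tied to the optimal Euclidean sections of $\ell_p$, $p=2q$ [4, 5]. Bourgain's $\Lambda(p)$ theorem [6] says that at the critical shape random rows of a Fourier or Hadamard matrix attain it too.

For integer $q$, dual BCH codes give explicit examples [7]. The case $q=2$ underlies the transform of Ailon and Liberty [8] and confines it to $k<\sqrt d$. For other $q$ we know of no explicit example in the literature. Demeter, Jung and Ryou [9] record the same gap for $\Lambda(p)$ sets.

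The nearest candidates are the Lean Walsh matrices of [2], which are Kronecker powers of a small rectangular seed and are applied in linear time. The norm of a power is the power of the norm [2, Remark 2.2]. A good seed found by exhaustive search thus gives norm $d^{\eta}$ with $\eta$ as small as we like, but never a bounded norm. Łaba and Wang [10] meet the same loss when they iterate $\Lambda(p)$ sets. We remove it, and keep both the critical shape and the linear running time.

**Theorem 1.** *For every real $q>1$ there are a constant $C_q$ and a deterministic algorithm with the following property. Given a power of two $k$ and the integer $\lceil k^q\rceil$, it outputs in time $k^{O_q(1)}$ a $k\times d$ matrix $A$ with entries $\pm k^{-1/2}$ and orthogonal rows such that*

$$k^q\le d\le 2k^q,\qquad \|A^T\|_{2\to2q}\le C_q .$$

*Both $A$ and $A^T$ can be applied to any vector in $O_q(d)$ arithmetic operations.*

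Equivalently, a random column $s$ of $\sqrt k\,A$ has uncorrelated $\pm1$ coordinates and satisfies $\mathbb E|\langle s,y\rangle|^p=O(\|y\|_2^p)$, although it takes only $O(k^{p/2})$ values.

| Matrix | Range of $q$ | Columns | $\lVert A^T\rVert_{2\to2q}$ | Explicit | Time |
|---|---|---|---|---|---|
| Random signs [3] | $q>1$ | $\Theta(k^q)$ | $O(1)$ | no | $O(kd)$ |
| Random Hadamard rows [6] | $q>1$ | $\Theta(k^q)$ | $O(1)$ | no | $O(d\log k)$ |
| Dual BCH [7, 8] | integer | $\Theta(k^q)$ | $O(1)$ | yes | $O(d\log k)$ |
| Lean Walsh [2], searched seed | $q>1$ | $\Theta(k^q)$ | $O(d^\eta)$ | yes | $O(d)$ |
| This work | $q>1$ | $\Theta(k^q)$ | $O(1)$ | yes | $O(d)$ |

Table 1: Column normalized matrices of the critical shape.

In Section 1 we modify the Lean Walsh recursion in two ways. Each factor of a column receives signs that depend on the earlier factors, and the early seeds are slightly wider than the late ones. The tail of $A^Ty$ then improves by a power at every height except the very lowest and the very highest. This gain lets us work with slightly fewer than $k^q$ columns. In Section 2 we spend the spare columns on the two extreme ranges. Section 3 gives the applications.

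Several ingredients are borrowed. Tree codes are due to Schulman [11]. Embedding in stages through mixed norms follows Indyk [12] and Indyk and Szarek [13], who treat $\ell_1$. The bucketing in Section 2.1 resembles CountSketch [14]. Lemma 2.3 adapts the Stein–Tomas interpolation argument [15].

**Notation.** Unsubscripted norms are Euclidean or spectral, and logarithms are binary. A *sign frame* is an $m\times n$ matrix $\Phi$ with entries $\pm m^{-1/2}$ and orthogonal rows, so that $\Phi\Phi^T=(n/m)I$. For $\phi\in\mathbb R^m$ and $y\in\mathbb R^m\otimes\mathbb R^{m'}$ we write $\phi^Ty$ for $(\phi^T\otimes I)y$. Any matrix $\Phi$ with columns $\phi_x$ satisfies

$$\sum_x\|\phi_x^Ty\|^2\le\|\Phi\|^2\|y\|^2.\tag{3}$$

## 1 Lean Walsh matrices with signs on a tree

### 1.1 Parameters and seeds

Fix $q>1$ and a rational $0<\xi\le\min(1,q-1)/3$. Put

$$\tau=\frac{\xi}{16},\quad L=\lceil64q\rceil,\quad \zeta=\frac{\xi\tau}{12L},\quad\gamma=\frac\zeta4,\quad q_+=q+\frac{\zeta\gamma}4,\quad\vartheta=\frac{q_+-q}{q_+-1}.$$

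Then choose, in this order:

- a rational $a<q$ with $\beta:=q-a\le\xi\gamma\vartheta/8$, which implies $a\ge1+2\xi$ and $q_+\le a+\zeta\gamma/2$;
- a rational $0<\delta\le\xi\beta/2000$;
- a sufficiently small $\eta>0$;
- a sufficiently large power of two $r$ such that $r^a,r^\zeta,r^\delta$ are powers of two.

All of these depend only on $q$. The constant in $O(\eta)$ never depends on $\eta$ or $r$. Set $c_\pm=r^{a\pm\zeta}$.

**Lemma 1.1.** *There are sign frames $\Phi_+,\Phi_-$ (the seeds) of sizes $r\times c_+$ and $r\times c_-$ with the following properties. In each seed, distinct columns have inner product at most $r^{-1/4}$ in absolute value, and any $s$ columns form a matrix of squared norm $O(\log^6r)\max(1,s/r)$.*

*Proof.* Keep each row of the $c\times c$ Walsh–Hadamard $\pm1$ matrix with probability $2r/c$, where $c=c_\pm$. By the theorem of Rudelson and Vershynin [16], with probability $1-o(1)$ every set of at most $r/\log^6r$ columns of the result has squared norm at most $4r$. Discard random rows until $r$ remain, and normalize. The norm bound follows by splitting the $s$ columns into groups. The inner product bound holds with probability $1-o(1)$ by Hoeffding's inequality for sampling without replacement. □

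Let $F$ be a prime field with $r^{12q}\le|F|\le4r^{12q}$. We index the columns of $\Phi_\pm$ by $[c_\pm]\subset F$.

**Lemma 1.2.** *There are $r\times r$ diagonal sign matrices $S(z,w,x)$, for $z,w\in F$ and $x\in[c_+]$, such that:*

*(i) If $S,S'$ have different indices, $\phi,\phi'$ are seed columns, and $\chi$ is a diagonal matrix holding a Walsh character, then $|\langle S\phi,\chi S'\phi'\rangle|\le r^{-1/4}$.*

*(ii) Let $\phi_x$ be the columns of either seed. For each $x$ let $\phi'_x$ be any vector of the form $S(z,w,x)\phi'$, with $\phi'$ a seed column. Then the matrix with columns $\phi_x\otimes\phi_x'$ has squared norm at most $r^{\eta+a+\zeta-1-\xi}$.*

*Proof.* Choose all signs independently at random. Part (i) holds with probability $1-o(1)$ by Hoeffding's inequality and a union bound over $r^{O(1)}$ events.

For (ii), fix $y$ in a $1/2$-net of the unit sphere of $\mathbb R^r\otimes\mathbb R^r$ of size at most $5^{r^2}$. Call $x$ *bad* if some admissible $\phi'_x$ has $\langle\phi'_x,\phi_x^Ty\rangle^2>r^{-\xi}\|\phi_x^Ty\|^2$. These events are independent, and each has probability at most $r^{O(1)}e^{-r^{1-\xi}/2}$. The probability of $6r^{1+\xi}$ or more bad indices is therefore at most $e^{-2r^2}$. With probability $1-o(1)$ this happens for no $y$ in the net.

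In that case (3) and Lemma 1.1 give, for every $y$ in the net and every choice of the $\phi'_x$,

$$\sum_x\langle\phi_x\otimes\phi'_x,y\rangle^2\le r^{-\xi}\,c_+/r+O(r^{\xi}\log^6r).$$

Since $c_+/r\ge r^{2\xi}$, and passing from the net to the sphere costs a factor $4$, the claim follows. □

The seeds and signs form a finite table, which can be found by exhaustive search.

### 1.2 The tree

Let $\ell$ be even and $R=r^\ell$. Put $c_j=c_+$ for $j\le\ell/2$ and $c_j=c_-$ for $j>\ell/2$. We view $X=\prod_j[c_j]$ as the leaves of a tree, so $|X|=R^a$.

**Lemma 1.3.** *In time $R^{O(1)}$ one can construct:*

*(i) a set of labels $W\subset F^\ell$ with $|W|\ge R^{5q}$ and Hamming distance at least $\ell/2$;*

*(ii) functions $z_j(x)\in F$, depending only on $x_1,\dots,x_j$, such that if $x,x'$ first differ at $t$ and $j\ge t$, then $z_i(x)\ne z_i(x')$ for more than half of the $i\in[t,j]$.*

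*Proof.* The greedy algorithm gives $(|F|^{1/2}/2)^\ell\ge R^{5q}$ labels.

For (ii) take $z_j(x)=\sum_{i\le j}\omega_{j-i}x_i$ with a random $\omega\in F^\ell$. A difference pattern of length $m$ with nonzero first entry is mapped to a uniform element of $F^m$. There are at most $(2c_+)^m$ such patterns. The failure probability is thus at most $\sum_{m\ge1}(4c_+|F|^{-1/2})^m<1$, and we can try every $\omega$. □

**Definition 1.1.** *For $w\in W$, the $R\times R^a$ matrix $\Psi^w$ has columns*

$$\psi^w_x=\bigotimes_{j=1}^{\ell}S\big(z_{j-1}(x),\,w_j,\,x_{j-1}\big)\,\phi_{x_j},\qquad x\in X.$$

*Here $\phi_{x_j}$ is taken from the seed with $c_j$ columns, $z_0=0$ and $x_0=1$.*

We index the rows of $\Psi^w$ by $\mathbb F_2^{\log R}$, and omit $w$ when it is fixed.

**Fact 1.1.** *(i) $\Psi^w$ is a sign frame, and so is the matrix formed by its first $j$ levels, for every $j$. (ii) If $w\ne w'$ and $Z\subset\mathbb F_2^{\log R}$ is an affine subspace, then $|\sum_{\alpha\in Z}\psi^w_x(\alpha)\psi^{w'}_{x'}(\alpha)|\le R^{-1/8}$ for all $x,x'$.*

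*Proof.* For (i), sum $\psi_x\psi_x^T$ over one coordinate at a time, starting with the last. For (ii), the indicator of $Z$ is an average of signed characters, and characters are tensor products. Apply Lemma 1.2(i) at the levels where $w_j\ne w'_j$. □

We will repeatedly use the dual form of (3),

$$\Big\|\sum_x\phi_x\otimes y_x\Big\|^2\le\|\Phi\|^2\sum_x\|y_x\|^2.\tag{4}$$

**Lemma 1.4.** *Let $\ell\ge16q$. Let $\varphi_x$, $x\in X$, be vectors of norm at most $1$ with $|\langle\varphi_x,\varphi_{x'}\rangle|\le R^{-1/16}$ for $x\neq x'$. Then the matrix with columns $\psi_x\otimes\varphi_x$ has squared norm at most $2R^{a-1-\zeta}$.*

*Proof.* Let $m=\lfloor\ell/(16q)\rfloor$. A prefix of length $\ell-m$ has at most $R^{1/16}$ continuations. Their last $m$ factors, tensored with $\varphi_x$, form a matrix of squared norm at most $2$ by Gershgorin's theorem. The first $\ell-m$ levels form a sign frame of squared norm $R^{a-1}(c_-/r)^{-m}\le R^{a-1-\zeta}$. Now apply (4). □

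### 1.3 The tail bound

The next lemma is the center of the argument. A plain Kronecker power would give it without the last term in the exponent.

**Lemma 1.5.** *Let $y\in\mathbb R^R\otimes\mathbb R^n$ be a unit vector, $n$ arbitrary, and let $f(x)=R\|\psi_x^Ty\|^2$. For uniform $x\in X$ and $0\le t\le1$,*

$$\Pr[f\ge R^t]\le R^{\,3q\eta-at-\zeta\min(t,1-t)}.$$

*Proof.* **A regular subtree.** Assume $\{f\ge R^t\}$ is nonempty and process it from the leaves upward. At each level, group the nodes by the largest power of two not exceeding their number of children. Keep the group with the most leaves, and trim each of its nodes to exactly that many children. Each level loses a factor at most $2(1+\log c_+)\le r^\eta$.

We obtain a set $T$ in which every node of depth $j-1$ has exactly $r^{\sigma_j}$ children, for some reals $\sigma_j\ge0$. Let $\Psi_T$ be the corresponding column submatrix. By (3),

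$$|T|\,R^{t-1}\le\|\Psi_T\|^2.\tag{5}$$

**Bounds on intervals.** Let $I$ be an interval of levels. Fix a prefix ending just before $I$, and form the matrix whose columns are the factors in $I$ of its continuations in $T$. Let $\nu(I)$ be the largest squared norm of such a matrix. By (4), $\|\Psi_T\|^2\le\prod_I\nu(I)$ for every partition of $[1,\ell]$ into intervals.

Call level $j$ *thin* if $\sigma_j\le\tau$ and *thick* otherwise. Call $I$ *sparse* if in every suffix of $I$, including $I$ itself, at most a $1/L$ fraction of the levels are thick. We have three bounds.

(a) $\nu(\{j\})\le r^{\eta+(\sigma_j-1)_+}$, by Lemma 1.1.

(b) If $j+1$ is thin then $\nu(\{j,j+1\})\le r^{\eta+a-1-\xi/2}$. Split the columns into at most $r^\tau$ sets with one child for each $x_j$, apply Lemma 1.2(ii), and use $\tau+\zeta\le\xi/2$.

(c) If $I$ is sparse then $\nu(I)\le2$. Consider two continuations that first differ at the $m$-th level from the end of $I$. At that level they use different seed columns with the same signs. By Lemma 1.3(ii), their sign matrices have different indices in at least half of the later levels of $I$. So their inner product is at most $r^{-m/8}$ in absolute value. A given continuation has at most $r^{(\tau+2q/L)m}\le r^{m/16}$ such partners, and Gershgorin's theorem applies.

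**The partition.** We go from right to left and *mark* some thick levels. Let $j$ be the last level not yet covered. If $j$ is thick, make it a singleton. Otherwise let $(i,j]$ be the longest sparse interval ending at $j$, and let $m$ be its number of thick levels. If $i>0$, maximality implies that $i$ is thick and $j-i<L(m+1)$. There are three cases.

- If $i=0$, use the block $(0,j]$, mark its thick levels, and call it *terminal*.
- If $i>0$ and $m\ge1$, use the block $(i,j]$, mark its thick levels, and charge its thin levels to them.
- If $i>0$ and $m=0$, use the block $\{i,i+1\}$ and the singletons $i+2,\dots,j$. Mark $i$ and charge the levels of $(i,j]$ to it.

Every thin level outside the terminal block is charged, and we can arrange that a marked level receives at most $2L$ charges.

Let $\pi_j=(\sigma_j-1)_+$ for unmarked $j$, and $\pi_j=\min\{(\sigma_j-1)_+,\,a-1-\xi/2\}$ for marked $j$. By (a)–(c), $\|\Psi_T\|^2\le r^{\eta\ell+\sum\pi_j}$. Put $v_j=\sigma_j-\pi_j$. Then (5) gives

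$$\sum_jv_j\le(1-t+\eta)\ell.\tag{6}$$

Since $v_j\ge\min(\sigma_j,1)$, we have $\sigma_j\le(a+\zeta)v_j$ in the first half of the levels and $\sigma_j\le(a-\zeta)v_j$ in the second half. For thin or marked $j$ we also have $\sigma_j\le(a-\xi/2)v_j$.

**Accounting.** Suppose first that a terminal block contains the whole first half. Then every level of that half is thin or marked, so

$$\sum\sigma_j\le(a-\zeta)\sum v_j.$$

Otherwise every thin level of the second half is charged. Consider the nonnegative quantities $(a+\zeta)v_j-\sigma_j$. For an unmarked thick level of the second half this quantity is at least $\min(\xi\tau,2\zeta)=2\zeta$. For a marked level it is at least $\xi\tau/2\ge2\zeta(2L+1)$, which pays $2\zeta$ for that level and for each level charged to it. All $\ell/2$ levels of the second half are paid for, so

$$\sum\sigma_j\le(a+\zeta)\sum v_j-\zeta\ell.$$

In both cases (6) yields $|T|\le R^{\,2q\eta+a(1-t)-\zeta\min(t,1-t)}$. Multiply by $R^\eta$ for the trimming and divide by $|X|=R^a$. □

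We have $f\le R$, and $\min(t,1-t)\ge\gamma t/2$ for $t\le1-\gamma/2$. Integrating the tail therefore gives

$$\mathbb E f^{\,a}\le R^{O(\eta)},\qquad \mathbb E\min(f,R^{1-\gamma/2})^{q_+}\le R^{O(\eta)}.\tag{7}$$

Although $\Psi$ has only $R^a$ columns with $a<q$, the second bound holds at an exponent $q_+>q$.

## 2 Removing the losses

### 2.1 One step of the recursion

Let $k\ge k_0$ be a power of two, where the constant $k_0$ is sufficiently large. Let $R=r^\ell$ with $\ell$ the largest even integer for which $R\le k^{\xi/2}$. Put $\Delta=R^\delta$ and $k'=k/R$. Note that $k\le R^{4/\xi}$. Write

$$\mathbb R^k=\mathbb R^R\otimes\mathbb R^{k'/\Delta}\otimes\mathbb R^\Delta,\qquad y=\sum_{\alpha,i}e_\alpha\otimes y_{\alpha,i}\otimes e_i,$$

with $i$ ranging over the field $\mathbb F_\Delta$.

Split the bit string $\alpha$ into field elements $\alpha_1,\alpha_2,\dots$, and for $u\in\mathbb F_\Delta$ put $h_u(\alpha)=\sum_{l\ge1}\alpha_lu^l$. This map is $\mathbb F_2$-linear in $\alpha$. For $\alpha\ne0$ it takes any given value for at most $\log R$ choices of $u$. It divides $y$ into *buckets*

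$$y^{u,i}=\sum_\alpha e_\alpha\otimes y_{\alpha,\,i+h_u(\alpha)},\qquad i\in\mathbb F_\Delta.$$

Identify $X$ with $\mathbb F_2^{a\log R}$. Let $G\subset X^\Delta$ be a multiset on which every nontrivial character has mean at most $1/\Delta$ in absolute value. By [17] there is an explicit one of size $O(\Delta^4\log^2R)$. A *symbol* is a triple $b=(u,g,x)\in\mathbb F_\Delta\times G\times X$. The number $M$ of symbols satisfies $R^a\le M\le R^{a+6\delta}$.

**Definition 2.1.** *For a label $w$ and a symbol $b=(u,g,x)$, the map $V^w_b:\mathbb R^k\to\mathbb R^{k'}$ is*

$$V^w_by=\sum_{i}\big((\psi^w_{x+g_i})^Ty^{u,i}\big)\otimes e_i .$$

*The symbol $b$ is* heavy *for $(w,y)$ if $\|V^w_by\|^2>R^{-\gamma}\|y\|^2$, and* light *otherwise.*

Each column of $V_b$ has a single nonzero entry, equal to $\pm R^{-1/2}$. Also $V_bV_b^T=I$, and $\mathbb E_bV_b^TV_b=I/R$ by Fact 1.1(i). We can write

$$V_b=\sum_{i,i'}\varphi_{i,i'}^T\otimes I\otimes e_ie_{i'}^T,\tag{8}$$

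where the *piece* $\varphi_{i,i'}$ is the restriction of $\psi_{x+g_i}$ to $\{\alpha:h_u(\alpha)=i+i'\}$. By Fact 1.1(ii), pieces with different labels have inner product at most $R^{-1/8}$ in absolute value. Hence for $w\ne w'$ and any matrix $Y$ with $\|Y\|\le1$,

$$\big\|V^w_b\,(I_R\otimes Y)\,(V^{w'}_{b'})^T\big\|\le\Delta^4R^{-1/8}.\tag{9}$$

The buckets and shifts turn the loss $R^{O(\eta)}$ of (7) into a factor close to $1$.

**Lemma 2.1.** *Fix $w$ and a unit vector $y$. Let $\rho_b=R\|V_by\|^2$. Let $\bar\rho_b=\rho_b$ for light $b$ and $\bar\rho_b=0$ for heavy $b$. Then for uniform $b$,*

$$\mathbb E\rho^{\,a}\le R^{O(\eta)},\qquad\mathbb E\bar\rho^{\,q_+}\le R^{O(\eta)},\qquad\mathbb E\bar\rho^{\,q}\le(1+R^{-\eta})^q .$$

*Proof.* All $L^s$ norms here are taken with respect to uniform probability measures. Fix $u$, and let $m_i=\|y^{u,i}\|^2$ and $f_i(x)=R\|\psi_x^Ty^{u,i}\|^2$. Then

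$$\mathbb Ef_i=m_i,\qquad\sum_i m_i=1,\qquad\rho_b=\sum_if_i(x+g_i).$$

By (7), $\|f_i\|_{L^a}\le R^{O(\eta)}m_i$. This gives the first bound.

For the second, note that $\bar\rho_b\le\sum_i\min(f_i(x+g_i),R^{1-\gamma})$. When $m_i>0$,

$$\min(f_i,R^{1-\gamma})\le\max(m_i,1/\Delta)\,\min(f_i/m_i,\ \Delta R^{1-\gamma}).$$

Since $\Delta\le R^{\gamma/2}$ and $\sum_i\max(m_i,1/\Delta)\le2$, the bound follows from (7).

For the third, we show that $\rho$ is close to $1$ in $L^s$, where $s=1+\xi\le\min(a,2)$. Split $y^{u,i}$ into its largest term $e_\alpha\otimes v$ and a remainder of squared norm $m_i'$. All entries of $\psi_x$ have the same modulus, so $f_i(x)=\|\pm v+z(x)\|^2$, where $z(x)$ comes from the remainder. By (7), the function $\|z(x)\|^2$ has $L^s$ norm at most $R^{O(\eta)}m'_i$. Expanding the square gives

$$\|f_i-m_i\|_{L^s}\le R^{O(\eta)}\,t_i,\qquad t_i=\sqrt{m_im_i'}.$$

Clearly $\sum t_i\le1$. Moreover $t_i^2$ is at most the sum, over ordered pairs of distinct terms of the bucket, of the products of their squared norms. Two given terms of $y$ share a bucket with probability at most $(\log R)/\Delta$, so $\mathbb E_u\sum t_i^2\le(\log R)/\Delta$. The inequalities of Hölder and Jensen then give

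$$\mathbb E_u\sum_it_i^{\,s}\le\big((\log R)/\Delta\big)^{s-1}.$$

Now consider the linear map sending a tuple $(F_i)$ of functions on $X$ to the function $\sum_i(F_i-\mathbb EF_i)(x+g_i)$ on $G\times X$. Its norm from $\ell_1(L^1)$ to $L^1$ is at most $2$. For each nonzero frequency $\sigma$, the choice of $G$ gives

$$\mathbb E_g\Big|\sum_i\hat F_i(\sigma)(-1)^{\sigma\cdot g_i}\Big|^2\le\sum_i|\hat F_i(\sigma)|^2+\frac1\Delta\Big(\sum_i|\hat F_i(\sigma)|\Big)^2\le2\sum_i|\hat F_i(\sigma)|^2 .$$

So its norm from $\ell_2(L^2)$ to $L^2$ is at most $\sqrt2$. By the Riesz–Thorin theorem its norm from $\ell_s(L^s)$ to $L^s$ is at most $2$. Applying it to $(f_i)$ and averaging over $u$,

$$\mathbb E|\rho-1|\le R^{O(\eta)}\big((\log R)/\Delta\big)^{1-1/s}\le R^{-\delta\xi/2}.$$

Finally, every $Z\ge0$ satisfies Hölder's inequality

$$\mathbb EZ^q\le(\mathbb EZ)^{\vartheta}\,(\mathbb EZ^{q_+})^{1-\vartheta}.\tag{10}$$

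For $Z=(\bar\rho-1)_+$ this gives $\mathbb EZ^q\le R^{O(\eta)-\delta\xi\vartheta/2}\le R^{-q\eta}$. Since $\bar\rho\le1+Z$, the third bound follows. □

The first bound and $M\le R^{a+6\delta}$ imply

$$\sum_b\|V_by\|^{2a}\le R^{7\delta}\|y\|^{2a}.\tag{11}$$

In particular, at most $R^{2q\gamma}$ symbols are heavy for a given $(w,y)$.

### 2.2 The matrices and their application time

We write $R',\Delta',V'$ for the objects of Section 2.1 at dimension $k'$. For large $k$ we have $\sqrt R\le R'\le R$ and $\Delta'\le\Delta$, and $R'$ divides $k'/\Delta$. The leading factor $\mathbb R^{R'}$ of the next step is thus part of the middle factor, on which $V_b$ acts as the identity. Since $M\le R'^{\,5q}$, we may regard the symbols at dimension $k$ as distinct labels at dimension $k'$.

**Definition 2.2.** *For $k<k_0$, let $A^w_k$ be the normalized $k\times k$ Walsh–Hadamard matrix, whatever $w$ is. For $k\ge k_0$, let $A_k^w$ be the concatenation, over all symbols $b$, of the blocks $(V^w_b)^TA^b_{k'}$.*

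By induction $A^w_k$ is a sign frame. Its number of columns $d_k=Md_{k'}$ satisfies

$$(k/k_0)^a\le d_k\le k^{a+6\delta}\le k^q.\tag{12}$$

Each step at least halves $k$, and $R\ge k^{\xi/4}$. So $\sum R^{-\eta}=O(1)$, where the sum is over the steps of the recursion. In the inductions below we assume that $k$ is large, since the remaining matrices are finite in number.

**Lemma 2.2.** *The matrices $A^w_k$ and $(A^w_k)^T$ can be applied in $O(d_k)$ operations.*

*Proof.* Each $V_b$ has $k$ nonzero entries, so the cost satisfies $T_k\le M(T_{k'}+O(k))$. By (12),

$$\frac{T_k}{d_k}\le\frac{T_{k'}}{d_{k'}}+O\Big(\frac{k}{k'^{\,a}}\Big)\le\frac{T_{k'}}{d_{k'}}+O(k^{-\xi}).$$

The increments are summable. □

### 2.3 The norm is bounded

**Lemma 2.3.** *There is a constant $K$ such that $\|(A^w_k)^T\|_{2\to2q}\le K$ for all $k$ and $w$.*

*Proof.* Let $K_k$ be the maximum of this norm over $w$, and let $A=A_k^w$. Recall that $\|A^T\|_{2\to s}^2=\|A^TA\|_{s'\to s}$. Iterating (11) gives $\|A^T\|^{2a}_{2\to2a}\le k^{7\delta}$.

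Write $A^TA=E_0+E$, where $E_0$ consists of the diagonal blocks $(A^b_{k'})^TA^b_{k'}$. For $s\ge2$, the $s'\to s$ norm of a block diagonal matrix is the largest norm of a block. Hence

$$\|E_0\|_{(2q)'\to2q}\le K_{k'}^2,\qquad\|E\|_{(2a)'\to2a}\le2k^{7\delta/a}.$$

By (8), $V_bV_{b'}^T$ has the form $I_{R'}\otimes Y$ with $\|Y\|\le1$. A column of $A^b_{k'}$ is the image of a unit vector under some $(V'^{\,b}_c)^T$. So (9), applied at dimension $k'$ with the labels $b\ne b'$, bounds every entry of $E$ by $\Delta^4R^{-1/16}\le R^{-1/20}$.

Interpolating between this $1\to\infty$ bound and the bound at $2a$,

$$\|E\|_{(2q)'\to2q}\le2k^{7\delta/q}R^{-\beta/(20q)}\le R^{-\eta}.$$

Here we used $k\le R^{4/\xi}$ and $\delta\le\xi\beta/2000$. Thus $K_k^2\le K_{k'}^2+R^{-\eta}$. □

This does not yet prove Theorem 1, because $d_k$ is smaller than $k^q$. We need to know that the light blocks contribute only $O(d_k/k^q)$.

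**Lemma 2.4.** *There is a constant $C$ such that for all $k\ge k_0$, all $w$ and all unit vectors $y$,*

$$\frac{k^q}{d_k}\sum_{b\text{ light}}\big\|(A^b_{k'})^TV^w_by\big\|_{2q}^{2q}\le C.$$

*Proof.* Let $C(k)$ be the supremum of the left side over $w$ and $y$. Put $N_b(v)=(k'^{\,q}/d_{k'})\|(A^b_{k'})^Tv\|_{2q}^{2q}$. The left side equals

$$\mathbb E_b\big[\mathbf 1_{b\text{ light}}\,R^qN_b(V_by)\big].$$

Call $b$ *peaked* if some symbol at dimension $k'$ is heavy for $(b,V_by)$. If $b$ is not peaked, then $R^qN_b(V_by)\le C(k')\rho_b^q$. For every $b$, Lemma 2.3 and (12) give $R^qN_b(V_by)\le O(k^\beta)\rho_b^q$. The left side is therefore at most

$$C(k')\,\mathbb E\bar\rho^{\,q}+O(k^\beta)\,\mathbb E\big[\mathbf 1_{\rm peaked}\,\bar\rho^{\,q}\big].\tag{13}$$

For each $b$, let $\varphi_b\in\mathbb R^{R'}$ be a piece at dimension $k'$ with label $b$ that maximizes $\|\varphi_b^TV_by\|$. If $b$ is peaked, then (8) gives

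$$\|V_by\|^2\le R^\gamma\Delta^4\,\|\varphi_b^TV_by\|^2 .$$

Fix $u$ and $g$ and let $x$ vary. The vectors $\varphi_b$ have different labels, so their inner products are at most $R'^{-1/8}\le R^{-1/16}$ in absolute value. Applying Lemma 1.4 to each bucket,

$$\sum_x\|\varphi_b^TV_by\|^2=\sum_i\sum_x\big\|(\psi_{x+g_i}\otimes\varphi_b)^Ty^{u,i}\big\|^2\le2R^{a-1-\zeta}.$$

Consequently $\mathbb E[\mathbf 1_{\rm peaked}\,\rho]\le2\Delta^4R^{\gamma-\zeta}\le R^{-2\gamma}$. By (10) and Lemma 2.1,

$$\mathbb E\big[\mathbf 1_{\rm peaked}\,\bar\rho^{\,q}\big]\le R^{O(\eta)-2\gamma\vartheta}.$$

Since $k^\beta\le R^{\gamma\vartheta/2}$, the second term of (13) is at most $R^{-\eta}$. Lemma 2.1 bounds the first term, and we obtain

$$C(k)\le(1+R^{-\eta})^q\,C(k')+R^{-\eta}.$$

The errors are summable, so $C(k)$ is bounded. □

### 2.4 Proof of Theorem 1

For bounded $k$, concatenate copies of the Walsh–Hadamard matrix. Otherwise let $B=\lceil k^q/d_k\rceil$. By (12), $B=O(k^\beta)\le R^\gamma$. Choose $B$ different labels $w$ and let $A$ be the concatenation of the matrices $A^w_k$.

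This is a sign frame with $k^q\le d\le2k^q$ columns. It is constructed in polynomial time, and by Lemma 2.2 it and its transpose are applied in $O(d)$ operations.

Fix a unit vector $y$. By Lemma 2.4, the blocks $(w,b)$ with $b$ light for $(w,y)$ contribute at most $BCd_k/k^q\le2C$ to $\|A^Ty\|_{2q}^{2q}$.

Let $A_*$ be the submatrix formed by the other blocks, of which there are at most $R^{(2q+1)\gamma}$. Write $A_*^TA_*=E_0+E$, where $E_0$ holds the entries whose two columns have the same $w$. By Lemma 2.3, $\|E_0\|_{(2q)'\to2q}\le K^2$. The matrix $E$ consists of at most $R^{6q\gamma}$ blocks

$$(A^b_{k'})^T\,V^w_b(V^{w'}_{b'})^T\,A^{b'}_{k'},\qquad w\ne w'.$$

By (9) and Lemma 2.3, each has $(2q)'\to2q$ norm at most $K^2\Delta^4R^{-1/8}$. Since $6q\gamma+4\delta<1/8$, we get $\|A_*^T\|_{2\to2q}^2\le2K^2$. Altogether,

$$\|A^Ty\|_{2q}^{2q}\le2C+(2K^2)^q.\qquad\square$$

## 3 Consequences

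### 3.1 Random projections

The matrix of Theorem 1 attains (2), up to the factor $C_q$, at every exponent $s\ge2$ simultaneously. For $s\ge2q$ use $\|v\|_s\le\|v\|_{2q}$. For $s<2q$ use $\|v\|_s\le d^{1/s-1/(2q)}\|v\|_{2q}$. So no matrix of its shape, however slow, improves the exponent in (1) by more than a constant factor for any choice of norm.

**Corollary 3.1.** *Let $q>1$, let $k$ be a power of two, and let $d\ge k^q$. There is an explicit $k\times d$ matrix $A$ with entries $\pm k^{-1/2}$, applicable in $O_q(d)$ operations, such that every unit vector with $\|x\|_{2q'}\le\kappa\,d^{-1/(2q)}$ satisfies*

$$\Pr\big[\,|\,\|AD_sx\|_2-1|>\varepsilon\big]\le16\exp\big(-\Omega_q(\varepsilon^2k/\kappa^2)\big).$$

*Proof.* List the columns from Theorem 1 cyclically until there are $d$ of them. Each appears at most $2d/k^q$ times, so $\|A^T\|_{2\to2q}\le2C_qd^{1/(2q)}k^{-1/2}$. Apply (1). □

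A perfectly flat vector has $\kappa=1$. For bounded $\kappa$ we reach the Johnson–Lindenstrauss dimension directly, for $k$ up to $d^{1/q}$ with $q$ as close to $1$ as we wish. The Lean Walsh scheme of [2] uses a second random projection for this and requires $k<\sqrt d$.

### 3.2 Euclidean sections of $\ell_p$

**Corollary 3.2.** *For every $p>2$ and $\varepsilon>0$ and all $k$, there is an explicit linear map $U:\mathbb R^k\to\mathbb R^N$ with $N=O_{p,\varepsilon}(k^{p/2})$, applicable in $O_{p,\varepsilon}(N)$ operations, such that for all $y$*

$$(1-\varepsilon)\|y\|_2\le\|Uy\|_p\le(1+\varepsilon)\|y\|_2 .$$

Any embedding of bounded distortion needs $N=\Omega(k^{p/2})$ [4, 5].

*Proof.* We may assume that $k$ is a power of two. Take $q=p/2$ and a unit vector $y$. Pad $A^Ty$ with zeros to the next square length $n$, and multiply it by $\sqrt{nk/d}$. This gives a function $f$ on $[n]$ with $\mathbb Ef^2=1$ and $\mathbb E|f|^p=O(1)$.

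A power of the Gabber–Galil expander [18] is an $m$-regular graph on $[n]$ whose normalized second singular value $\lambda$ tends to $0$ as the power grows. Let $x_1,\dots,x_m$ be the neighbors of $x$. For $x\in[n]$ and $s\in\{\pm1\}^m$ put

$$Z(x,s)=m^{-1/2}\sum_js_jf(x_j),\qquad Q(x)=\frac1m\sum_jf(x_j)^2 .$$

The operator "average over neighbors minus global mean" has norm at most $\lambda$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By interpolation, $\|Q-1\|_{L^q}\to0$ as $\lambda\to0$.

Let $\mu_p$ be the $p$-th absolute moment of a standard Gaussian. By the central limit theorem and Khintchine's inequality, for each $\varepsilon'>0$ there is $C'$ such that every real vector $c$ satisfies

$$\Big|\,\mathbb E\big|\textstyle\sum_js_jc_j\big|^p-\mu_p\|c\|_2^p\Big|\le\varepsilon'\|c\|_2^p+C'\|c\|_p^p.$$

Averaging over $x$,

$$\big|\,\mathbb E|Z|^p-\mu_p\mathbb EQ^q\big|\le\varepsilon'\,\mathbb EQ^q+C'm^{1-q}\,\mathbb E|f|^p .$$

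Hence $\mathbb E|Z|^p\to\mu_p$ as the power grows, uniformly in $k$ and $y$. Fix a large enough power, and let $Uy$ be the list of the $N=2^mn$ values of $Z$, divided by $(N\mu_p)^{1/p}$. □

## 4 Conclusion and future work

For every real $p>2$, one explicit family of sign matrices has the optimal $\ell_2\to\ell_p$ norm, the optimal number of columns, and linear application time. The constants depend on $p$ and are very large, and we have not tried to reduce them.

Two questions remain. The rows of our matrices are not characters of a group, so Theorem 1 does not give explicit $\Lambda(p)$ sets of Bourgain's size. Also, our constants grow without bound as $p\to2$, so the method does not give explicit Euclidean sections of $\ell_1$ of proportional dimension.
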